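\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\EMI}{\operatorname{EMI}}

\title{The Optimal Cost of a Monte Carlo Adjustment for Chance:\\ Tight Sublinear Bounds for the Expected Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adjusting the mutual information of two clusterings for chance requires its expectation under random permutations (EMI). For $N$ points in $R$ and $C$ clusters, Klede et al.\ bounded the cost of their Monte Carlo method FastAMI at precision $p$ by $\mathcal O(RC/p^2)$ samples. We determine the optimal cost of this task. We give an unbiased estimator that draws $\mathcal O(1/p^2)$ hypergeometric samples, whatever $N$, $R$ and $C$ are, and reads only
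\[
\mathcal O\Bigl(1+p^{-2}\log\bigl(1+\min\{(RC/N)^2,\;(R+C)p^2\}\bigr)\Bigr)
\]
labels and cluster sizes. For $R,C\le N/\log N$ and nontrivial precisions, we prove a matching lower bound for all adaptive randomized algorithms, and show that deterministic algorithms must read $\Omega(R+C)$ entries. We also obtain matching bounds for absolute error. For FastAMI itself, we replace $RC$ by $(R-1)(C-1)/(N-1)$, with the best possible leading constant.
\end{abstract}

\section{Introduction}

Mutual information is a standard way to score a clustering against a reference or to choose among candidate clusterings. Even unrelated clusterings share some information by coincidence, and fine clusterings share more than coarse ones. The \textit{adjusted mutual information} (AMI) corrects for this by subtracting the \textit{expected mutual information} (EMI) of random clusterings with the same cluster sizes \citep{vinh2010}. For $N$ points in $R$ and $C$ clusters, the usual evaluation of the EMI takes $\mathcal O(\max(R,C)N)$ operations \citep{romano2014}, which is prohibitive for large datasets with many clusters.

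\citet{lazarenko2021} lowered the cost to $\mathcal O(RC)$ by averaging over transpositions only, which changes the baseline. \citet{klede2023} kept the baseline and estimated it by sampling. Their main theorem states that their algorithm, FastAMI, stops at precision $p$ after $\mathcal O(RC/p^2)$ samples in expectation. The sampling follows a setup phase of cost $\mathcal O(R\log R+C\log C)$. They observed much faster convergence in practice. We know of no sharper published analysis, and of no lower bound for the problem.

We show that the number of samples need not grow with the number of clusters, and that most cluster sizes need not even be read. Write
\begin{equation}\label{eq:Q}
\rho=\frac{RC}{N},\qquad z=\min\bigl\{\rho,\;p\sqrt{R+C}\bigr\},\qquad
Q_1=\frac{\log(1+z^2)}{p^2},\qquad Q_2=\frac{\log^2(1+z)}{p^2}.
\end{equation}
Our main result is that $\Theta(Q_1)$ lookups of labels and cluster sizes are necessary and sufficient for the error tolerance used by FastAMI, and $\Theta(Q_2)$ for absolute error $p$. The upper bounds hold for all inputs (Theorem~\ref{thm:upper}). The lower bounds hold uniformly in all four parameters, over the range given in Theorem~\ref{thm:lower}. Thus the factor $RC$ becomes at most $\mathcal O(\log(1+RC/N))$, and $Q_1$ and $Q_2$ never exceed $R+C$.

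We also give a sharp analysis of the unmodified FastAMI (Theorem~\ref{thm:fastami}), which gains a factor $N$ over the earlier bound. Table~\ref{tab:results} collects the results.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Method & Setup & Hypergeometric samples & Entries read\\
\midrule
FastAMI \citep{klede2023} & $R\log R+C\log C$ & $RC/p^2$ & $R+C$\\
FastAMI (Theorem~\ref{thm:fastami}) & unchanged & $\rho/p^2$ & $R+C$\\
Theorem~\ref{thm:upper}, sizes only & $R+C$ & $\min\{1,\rho^2\}/p^2$ & $R+C$\\
Theorem~\ref{thm:upper}, sizes and labels & none & $\min\{1,\rho^2\}/p^2$ & $Q_1$\\
\midrule
Any randomized method (Theorem~\ref{thm:lower}) & & & $\Omega(Q_1)$\\
Any deterministic method (Theorem~\ref{thm:lower}) & & & $\Omega(R+C)$\\
\bottomrule
\end{tabular}
\caption{Cost of estimating the EMI with tolerance $p\max\{1,\EMI\}$, where $\rho=RC/N$. Upper bounds are given up to additive and multiplicative constants.}\label{tab:results}
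\end{table}

\section{Background and Related Work}

Let $u$ and $v$ be clusterings of $N\ge2$ points, with positive cluster sizes $A=(a_1,\dots,a_R)$ and $B=(b_1,\dots,b_C)$. Put $\alpha_i=a_i/N$ and $\beta_j=b_j/N$. Logarithms are natural, $0\log0=0$, and $\log_+=\max\{0,\log\}$. The symbols $\mathcal O,\Omega,\gtrsim,\asymp$ hide absolute constants.

When the points of one clustering are permuted at random, the overlap $n$ of two clusters of sizes $a$ and $b$ is hypergeometric with mean $\lambda=ab/N$. The EMI is
\begin{equation}\label{eq:emi}
\EMI=\frac1N\sum_{i,j}\E\Bigl\{n_{ij}\log\frac{n_{ij}}{\lambda_{ij}}\Bigr\}.
\end{equation}
Let $n^*$ have the size-biased law $P\{n^*=k\}=kP\{n=k\}/\lambda$. As \citet{klede2023} observed, $n^*-1$ is hypergeometric with parameters $a-1$, $b-1$, $N-1$. With $Z=\log(n^*/\lambda)$ and $K(a,b)=\E\{Z\mid a,b\}$, this gives
\begin{equation}\label{eq:kernel}
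\EMI=\sum_{i,j}\alpha_i\beta_jK(a_i,b_j).
\end{equation}

FastAMI averages independent copies $X_1,X_2,\dots$ of $X=RC\alpha_i\beta_jZ$, where $(i,j)$ is uniform. (We use the normalization of their proof; their pseudocode leaves out the factor $RC/N^2$.) Let $\bar X_k$ be the mean of the first $k$ samples, and let $i_{\min}\ge2$. The algorithm stops at
\[
\tau=\min\Bigl\{k\ge i_{\min}:\ \sum_{l\le k}(X_l-\bar X_k)^2\le p^2\max\{1,\bar X_k\}^2\,k(k-1)\Bigr\}.
\]

Let $0<p\le1$. In line with this rule, an estimator has \textit{mixed precision} $p$ if its root mean square error is at most $p\max\{1,\EMI\}$. It has \textit{absolute precision} $p$ if that error is at most $p$. We index the two criteria by $\gamma=1$ and $\gamma=2$, respectively.

An algorithm is given $N,R,C,p$ and accesses the clusterings through \textit{probes}. A label probe returns the label of a chosen point under $u$ or $v$. A size probe returns a chosen $a_i$ or $b_j$. The lists $A$ and $B$ come in no particular order. For runtimes, we charge constant expected time for arithmetic, elementary functions, word operations, hashing, and drawing a uniform or hypergeometric variate \citep{stadlober1990}.

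Access of this kind has been studied for the entropy of a single distribution on $k$ symbols \citep{batu2005,guha2006}. There, $\mathcal O(\log^2(k/p)/p^2)$ queries suffice for absolute error $p$ \citep{canonne2014}, and $\Omega(\log^2(k)/p^2)$ are needed when $p$ is not too small \citep{caferov2015}. We take two ideas from this literature: sampling symbols in proportion to their mass, and proving lower bounds by hiding one coin flip in each block of the input. We also use the inverse probability weights of \citet{horvitz1952}, which \citet{chao2003} applied to entropy. The upper bound on $K$ in Lemma~\ref{lem:cell} is the Jensen argument of \citet{vinh2010}. The rule $\tau$ is of the type studied by \citet{chow1965}, and the use of Wald's identity for such rules is classical.

\section{Method}

We first bound the fluctuations of a single overlap, which already gives the sharp analysis of FastAMI. We then split off an explicit function of the cluster sizes that carries all but a constant of the variance, and estimate its mean separately.

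\subsection{Fluctuations of a Single Overlap}

\begin{lemma}\label{lem:cell}
Fix $1\le a,b\le N$ and put $\varphi=n\log(n/\lambda)-n+\lambda$. Then
\begin{enumerate}
\item[(i)] $\log_+(1/\lambda)\le K(a,b)\le\min\{\log(1+1/\lambda),\log N\}$, and $K(1,b)=K(b,1)=\log(N/b)$;
\item[(ii)] $\E Z^2\le (N-a)(N-b)/((N-1)ab)$;
\item[(iii)] $\E(Z-\log_+(1/\lambda))^2\le1$;
\item[(iv)] $\E\varphi^2\le6$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $1\le n^*\le\min\{a,b\}$ and
\begin{equation}\label{eq:moments}
\E\{\lambda/n^*\}=P\{n>0\}\le1,\qquad \E n^*=1+\frac{(a-1)(b-1)}{N-1}\le1+\lambda.
\end{equation}
Jensen's inequality gives $0\le K\le\log(1+1/\lambda)$. The range of $n^*$ gives the rest of (i).

Since $x^2\le2\cosh x-2$, every $w>0$ satisfies
\begin{equation}\label{eq:cosh}
\log^2w\le w+1/w-2.
\end{equation}
With $w=n^*/\lambda$ we obtain $\E Z^2\le\E n^*/\lambda-1=\Var\{n\}/\lambda^2$, which is the bound in (ii). With $w=n^*/\max\{1,\lambda\}$, Equation~\eqref{eq:moments} gives $\E w\le2$ and $\E\{1/w\}\le1$, which proves (iii).

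For (iv), recall that a continuous convex function has no larger mean under a hypergeometric law than under the corresponding binomial law \citep[Theorem~4]{hoeffding1963}. Hence $\E(n-\lambda)^4\le3\lambda^2+\lambda$ and $\E n^3\le\lambda^3+3\lambda^2+\lambda$. If $\lambda\ge1$, then $0\le\varphi\le(n-\lambda)^2/\lambda$ gives $\E\varphi^2\le4$. If $\lambda<1$, then $\varphi=\lambda<1$ for $n=0$, and $\varphi^2\le n^2\log^2(n/\lambda)\le n^3/\lambda$ for $n\ge1$. So $\E\varphi^2\le1+5$.
\end{proof}

Part (i) and Equation~\eqref{eq:kernel} give $0\le\EMI\le\rho$. The problem is therefore trivial when $p\ge\rho$.

\subsection{Sharp Bound on the Runtime of FastAMI}

\begin{theorem}\label{thm:fastami}
Let $V=(R-1)(C-1)/(N-1)$, so that $V\le\rho$. For all clusterings, $\E X^2\le V$ and
\[
\E\tau\le i_{\min}+1+V/p^2.
\]
The leading constant is optimal: for fixed $R,C\ge2$ and clusters of equal size, $\liminf_{p\to0}p^2\E\tau\ge(1-o(1))V$ as $N\to\infty$ through multiples of $RC$.
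\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cell}(ii), $\sum_i\alpha_i^2\ge1/R$ and $\sum_j\beta_j^2\ge1/C$,
\[
\E X^2=RC\sum_{i,j}\alpha_i^2\beta_j^2\E\{Z^2\mid a_i,b_j\}
\le\frac{RC}{N-1}\sum_i\alpha_i(1-\alpha_i)\sum_j\beta_j(1-\beta_j)\le V.
\]

Let $\sigma^2=\Var X$ and $S_k=\sum_{l\le k}(X_l-\EMI)^2\ge\sum_{l\le k}(X_l-\bar X_k)^2$. Fix $k_0\ge i_{\min}$ and put $T=\min\{\tau,k_0\}$. If $T>i_{\min}$, the algorithm did not stop at $T-1$, so
\[
S_T\ge S_{T-1}>p^2(T-1)(T-2)\ge p^2T(T-i_{\min}-1).
\]
If $T=i_{\min}$, the last expression is negative and is again at most $S_T$. By Wald's identity and Jensen's inequality,
\[
\sigma^2\E T=\E S_T\ge p^2\,\E T\,(\E T-i_{\min}-1).
\]
Dividing by $\E T$ and letting $k_0\to\infty$ proves the upper bound.

On the event $X_1\ne X_2$, every sample variance is positive, so $\tau\to\infty$ as $p\to0$. The stopping inequality, the strong law and Fatou's lemma give
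\[
\liminf_{p\to0}p^2\E\tau\ge P\{X_1\ne X_2\}\,\sigma^2/\max\{1,\EMI\}^2.
\]
For equal cluster sizes, $X=Z$. By the hypergeometric central limit theorem, $\sqrt N X$ converges in law to a centered normal variable of variance $(R-1)(C-1)$. Hence $P\{X_1\ne X_2\}\to1$. Fatou's lemma applied to $\sigma^2=\frac12\E(X_1-X_2)^2$ gives $\sigma^2\ge(1-o(1))V$. Finally, $\EMI\le\rho\to0$.
\end{proof}

In particular, a fixed number $\lceil\rho/p^2\rceil$ of FastAMI samples has absolute precision $p$. Each sample needs only two size probes.

\subsection{A Sublinear Monte Carlo Estimate of the EMI}

If $\rho\le1$, we average $\rho\varphi$ over uniform cells $(i,j)$. This is unbiased by Equation~\eqref{eq:emi}, since $\E n=\lambda$.

If $\rho>1$, we use \textit{size-biased pairs}, meaning that $(i,j)$ has probability $\alpha_i\beta_j$. The labels of two independent uniform points form such a pair. If $A$ and $B$ have been read, alias tables built in time $\mathcal O(R+C)$ serve the same purpose \citep{vose1991}. For real $a,b>0$, define
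\[
\bar a=2^{\lfloor\log_2a\rfloor},\qquad G(a,b)=\log_+\frac{N}{\bar a\,\bar b},\qquad \Gamma=\sum_{i,j}\alpha_i\beta_jG(a_i,b_j).
\]
Since $0\le G-\log_+(1/\lambda)\le\log4$, Lemma~\ref{lem:cell} shows that for a size-biased pair
\begin{equation}\label{eq:split}
\EMI=\Gamma+\E\{Z-G\},\qquad \E(Z-G)^2\le(1+\log4)^2<6,\qquad \Gamma\le\EMI+\log4.
\end{equation}
Thus $\mathcal O(1/p^2)$ hypergeometric samples suffice, and it remains to estimate $\Gamma$.

A plain average of $G$ is optimal when $z=\rho$. Otherwise it wastes probes, because it keeps estimating the mass of large clusters whose sizes are already known. We therefore count each observed cluster only once. We assign the mass that is unaccounted for to an artificial cluster, whose size lies at the threshold of being observed.

Fix a budget $m$ and put $t=N/m$. If $R\le m$, read $A$ and set $w_i=\alpha_i$. If $R>m$, probe the $u$-labels of a Poisson$(m)$ number of independent uniform points, probe the sizes of the clusters found, and set
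\[
w_i=\frac{\alpha_i}{1-e^{-m\alpha_i}}\,\mathbf 1\{\text{cluster $i$ was found}\}.
\]
In both cases let $a_0=t$ and $w_0=1-\sum_{i\ge1}w_i$, which may be negative. Define $b_0=t$ and weights $w'_j$ for $v$ in the same way, independently. The estimate is
\begin{equation}\label{eq:anchored}
\widehat\Gamma=\sum_{i=0}^R\sum_{j=0}^Cw_iw'_jG(a_i,b_j).
\end{equation}

This double sum takes time linear in the number of nonzero weights. First add up the weights at each level $k=\lfloor\log_2a\rfloor$. The occupied levels lie in $[0,\log_2N]$, so they fit in a one-word bit mask and can be listed in order. At levels $k,k'$ we have $G=\max\{0,\log N-(k+k')\log2\}$. For each $k$, the inner sum is therefore a linear combination of two prefix sums over $k'$, and the end of the prefix moves monotonically with $k$. The same procedure computes $\Gamma$ exactly in time $\mathcal O(R+C)$.

Algorithm~\ref{alg:main} combines these steps.

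\begin{algorithm}[t]
\caption{Unbiased estimate of the EMI. No entry of the input is probed twice.}\label{alg:main}
\begin{algorithmic}
\REQUIRE $N,R,C$, precision $p$, criterion $\gamma\in\{1,2\}$; $\rho$ and $z$ as in Equation~\eqref{eq:Q}
\IF{$\rho\le1$}
\RETURN the mean of $\lceil6\rho^2/p^2\rceil$ independent copies of $\rho\varphi$, using uniform cells
\ENDIF
\STATE $\ell\gets\log(e+z^2)$, \quad $m\gets\lceil136\,\ell^\gamma/p^2\rceil$
\IF{$z\le1$}
\STATE read $A$ and $B$, build alias tables for all later draws, and set $\widehat\Gamma\gets\Gamma$
\ELSIF{$z=\rho$}
\STATE $\widehat\Gamma\gets$ the mean of $G$ over $m$ independent size-biased pairs
\ELSE
\STATE compute $\widehat\Gamma$ by Equation~\eqref{eq:anchored}
\ENDIF
\RETURN $\widehat\Gamma$ plus the mean of $\lceil12/p^2\rceil$ independent copies of $Z-G$, using fresh size-biased pairs
\end{algorithmic}
\end{algorithm}

\subsection{Upper Bound on the Cost of the Estimate}

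\begin{theorem}\label{thm:upper}
For all clusterings, all $0<p\le1$ and $\gamma\in\{1,2\}$, Algorithm~\ref{alg:main} is unbiased and has precision $p$. It draws at most $\lceil12\min\{1,\rho^2\}/p^2\rceil$ hypergeometric samples and makes $\mathcal O(1+Q_\gamma)$ probes in expectation. Its expected runtime is $\mathcal O(1+Q_\gamma+\min\{1,\rho^2\}/p^2)$.

If only $A$ and $B$ are available, then $\lceil6\min\{1,\rho^2\}/p^2\rceil$ samples give absolute precision $p$ after $\mathcal O(R+C)$ setup time.
\end{theorem}

\begin{proof}
\textit{Cost.} If $\rho\le1$, there are $\mathcal O(1+\min\{\rho^2/p^2,R+C\})=\mathcal O(1+z^2/p^2)$ probes. If $z\le1<\rho$, there are $R+C=z^2/p^2$ probes. In both cases $z\le1$, so $z^2/p^2\asymp Q_\gamma$. If $z>1$, the expected number of probes is $\mathcal O(m)$, and $m\asymp Q_\gamma$. The runtime is linear in the number of probes and draws.

\textit{Reduction to $\widehat\Gamma$.} For $\rho\le1$, the precision follows from Lemma~\ref{lem:cell}(iv). Together with Equation~\eqref{eq:split} and the exact evaluation of $\Gamma$, this also proves the last claim of the theorem. For $\rho>1$, the mean of $Z-G$ is independent of $\widehat\Gamma$ and has variance at most $p^2/2$. By the choice of $m$, it suffices to prove for $z>1$ that
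\begin{equation}\label{eq:goal}
\E\widehat\Gamma=\Gamma,\qquad \Var\widehat\Gamma\le\frac{68\Lambda}{m},\qquad\text{where }\Lambda=\ell\min\bigl\{\ell,\max\{1,\EMI\}\bigr\}.
\end{equation}
Note that $\Lambda\ge\ell\ge1$, and that $2\ell\min\{2\ell,\Gamma\}\le5\Lambda$ by Equation~\eqref{eq:split}.

We use the following tail bound. If $0\le Y\le D$ are random variables with $\E e^D\le4e^\ell$, then
\begin{equation}\label{eq:tail}
\E Y^2\le2\ell\min\{2\ell,\E Y\}+12.
\end{equation}
The first term bounds the contribution of $\{D\le2\ell\}$. On $\{D>2\ell\}$ we have $Y^2\le D^2\le3e^{D/2}\le3e^{D-\ell}$, which gives the second.

\textit{The case $z=\rho$.} A size-biased pair satisfies $\E\{1/\lambda\}=RC/N$. Hence $\E e^G\le1+4\rho\le4e^\ell$. Equation~\eqref{eq:tail} with $Y=D=G$ gives $\E G^2\le17\Lambda$, and Equation~\eqref{eq:goal} follows.

\textit{The case $z=p\sqrt{R+C}$.} Here $(R+C)/m\le z^2$. For $i,j\ge1$, put $\xi_i=w_i-\alpha_i$ and $\eta_j=w'_j-\beta_j$. Poisson sampling makes all these variables independent, and they have mean zero. If $R\le m$, all $\xi_i$ vanish. Otherwise
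\begin{equation}\label{eq:weights}
\E\xi_i^2=\frac{\alpha_i\omega_i}{m},\qquad\text{where }\mu_i=m\alpha_i=\frac{a_i}{t}\text{ and }\omega_i=\frac{\mu_i}{e^{\mu_i}-1}\le1.
\end{equation}
The same holds for the $\eta_j$. Substituting $w_0=-\sum_i\xi_i$ and $w_0'=-\sum_j\eta_j$ in Equation~\eqref{eq:anchored} gives
\begin{equation}\label{eq:decomposition}
\widehat\Gamma-\Gamma=\sum_i\xi_iy_i+\sum_j\eta_jy'_j+\sum_{i,j}\xi_i\eta_jJ_{ij},
\end{equation}
where $y'_j$ is defined symmetrically to $y_i$ and
\[
y_i=\sum_j\beta_j\bigl[G(a_i,b_j)-G(t,b_j)\bigr],\qquad
J_{ij}=\bigl[G(a_i,b_j)-G(t,b_j)\bigr]-\bigl[G(a_i,t)-G(t,t)\bigr].
\]
All terms in Equation~\eqref{eq:decomposition} are centered and pairwise uncorrelated. In particular, $\widehat\Gamma$ is unbiased.

To bound the first and third sums, we may assume $R>m$. Put $\delta_i=\log2+|\log\mu_i|$. For every $b$, the difference $G(a_i,b)-G(t,b)$ lies in $[0,\delta_i]$ if $\mu_i<1$, and in $[-\delta_i,0]$ if $\mu_i\ge1$. So $|y_i|\le\delta_i$ and $|J_{ij}|\le\delta_i$.

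If $\mu_i\ge1$, then $\delta_i=\log(2\mu_i)\le\mu_i$, and so $\omega_i\delta_i^2\le\mu_i^3/(e^{\mu_i}-1)\le6$. For the other clusters, draw $i$ with probability $\alpha_i$, and put $D=\delta_i\mathbf 1\{\mu_i<1\}$ and $Y=y_i\mathbf 1\{\mu_i<1\}$. Then $0\le Y\le D$, and $\E Y\le\Gamma$ because $G\ge0$. Moreover,
\[
\E e^D\le1+\sum_i\frac{2\alpha_i}{\mu_i}=1+\frac{2R}{m}\le4e^\ell.
\]
Applying Equation~\eqref{eq:tail} to $Y$, and then to $D$ itself, yields
\[
\sum_i\alpha_i\omega_iy_i^2\le6+5\Lambda+12\le23\Lambda,\qquad
\sum_i\alpha_i\omega_i\delta_i^2\le6+4\ell^2+12\le22\ell^2.
\]
By Equation~\eqref{eq:weights}, the first sum in Equation~\eqref{eq:decomposition} has variance at most $23\Lambda/m$. By symmetry, so does the second. Since $\sum_j\E\eta_j^2\le1/m$ and $m\ge\ell$, the third has variance at most $22\ell^2/m^2\le22\Lambda/m$. This proves Equation~\eqref{eq:goal}.
\end{proof}

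\subsection{Lower Bounds for All Algorithms}

The probe counts of Theorem~\ref{thm:upper} cannot be improved, even by biased estimators that probe adaptively and have unlimited computing time.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C_0>0$ with the following property. Let $2\le R\le C$, $C\ge C_0$ and $0<p\le c\min\{1,\rho\}$. Assume $C\le N/\log N$ if $\gamma=1$, and $C\le N/2$ if $\gamma=2$. Consider an algorithm with precision $p$ on all inputs with parameters $N,R,C$. Its worst-case expected number of probes is
\begin{enumerate}
\item[(a)] $\Omega(Q_\gamma)$;
\item[(b)] $\Omega(R+C)$, if it is deterministic;
\item[(c)] $\Omega(\min\{R+C,\ \min\{\rho,\rho^2\}/p^2\})$, if it makes only size probes and $C\le N/\log N$.
\end{enumerate}
\end{theorem}

We reduce from estimating the number $|x|$ of ones in a string $x\in\{0,1\}^M$. The first lemma is the standard coin-distinguishing bound, in the form we need.

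\begin{lemma}\label{lem:count}
Let $0<\theta\le1/4$ and $10\sqrt{\theta M}\le d\le\theta M/4$. Suppose an algorithm reads at most $q$ bits in expectation on every $x$. Suppose also that it estimates $|x|$ to within $d$ with probability at least $3/4$ whenever $|x|\le3\theta M$. Then $q\ge\theta M^2/(70d^2)$.
\end{lemma}

\begin{proof}
Draw the bits independently with bias either $\theta$ or $\theta'=\theta+4d/M\le2\theta$. By Chebyshev's inequality, $|x|$ is at distance less than $d$ from its mean with probability at least $49/50$, and then $|x|\le3\theta M$. Comparing the estimate with $\theta M+2d$ identifies the bias with probability above $0.7$ in both cases. The two laws of the transcript, including the algorithm's random choices, thus have total variation distance at least $2/5$. By Pinsker's inequality, their relative entropy is at least $8/25$. By the chain rule, it is at most $q$ times the relative entropy of one bit, hence at most
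\[
q\,\frac{(\theta'-\theta)^2}{\theta(1-\theta)}\le\frac{64qd^2}{3\theta M^2}.\qedhere
\]
\end{proof}

The encoding of $x$ must keep $N$, $R$ and $C$ fixed, and no single cluster size may reveal $|x|$. We therefore use blocks whose two states have the same number of points and the same number of clusters. Put $r_0=20^3$. If $R\ge2r_0$, call integers $(r,b)$ \textit{admissible} when $r\ge r_0$, $b\ge2$ and $rb\le R$. If $R<2r_0$, only $(r,b)=(2,2)$ is admissible.

\begin{lemma}\label{lem:family}
Let $2\le R\le C\le N/2$, with $N$ larger than an absolute constant. Let $(r,b)$ be admissible, put $s=rb$, and let $M\ge1$ be an integer with $Mr\le C/2$ and $Ms\le N/2$. There are clusterings $u$ and $v_x$, $x\in\{0,1\}^M$, with $R$ and $C$ clusters, such that:
\begin{enumerate}
\item[(i)] The answer to each probe depends on at most one bit of $x$, whose position is determined by the probe. At most $Mr$ cluster sizes depend on $x$.
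\item[(ii)] $\EMI=E_0+\Delta|x|$, where $E_0$ and $\Delta$ do not depend on $x$, and $\Delta\ge s\log(r)/(100N)$.
\item[(iii)] If $C\le N/\log N$, then $\EMI\le5+2(|x|/M)\log r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $h=s$ if $R\ge2r_0$, and $h=2$ otherwise. Let $u$ consist of $R-h$ singletons and $h$ \textit{large} clusters whose sizes differ by at most one. The large clusters cover at least half of the points, and their sizes lie in $[N/(2h),2N/h]$.

For $v_x$, fix $M$ disjoint blocks of $s$ points, each with its own $r$ labels. If $x_k=1$, split block $k$ into $r$ clusters of size $b$. If $x_k=0$, split it into $r-1$ singletons and one cluster of size $s'=s-r+1>s/2$. The remaining points form $C-Mr-1$ singletons and one leftover cluster, independently of $x$. This gives (i).

By Equation~\eqref{eq:kernel}, the EMI is additive over the clusters of $v_x$. Hence $\EMI=E_0+\Delta|x|$, with
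\begin{equation}\label{eq:gap}
N\Delta=\sum_i\alpha_i\bigl[sK(a_i,b)-s'K(a_i,s')-(r-1)K(a_i,1)\bigr].
\end{equation}
Suppose $R\ge2r_0$. For $a_i=1$, the bracket equals $s'\log s'-rb\log b$, which is nonnegative by convexity of $y\log y$. For a large cluster, Lemma~\ref{lem:cell}(i) gives
\[
K(a_i,b)\ge\log(r/2),\qquad K(a_i,s')\le\log5,\qquad K(a_i,1)\le\log(2rb).
\]
Since $b\ge2$ implies $\log(2b)/b\le\log2$, the bracket is at least
\[
s\Bigl[\log r-\log10-\frac{\log r+\log(2b)}{b}\Bigr]\ge s\Bigl[\frac12\log r-\log20\Bigr]\ge\frac s6\log r.
\]
Thus $N\Delta\ge s\log(r)/12$.

Suppose $R<2r_0$. Then $N\Delta=2F(2)-F(3)-F(1)$, where
\[
F(k)=k\sum_i\alpha_iK(a_i,k)=\E\sum_in_i\log n_i-k\log k-k\sum_i\alpha_i\log\alpha_i
\]
and $(n_i)$ counts the $u$-labels in a random set of $k$ points. As $N\to\infty$, the labels of at most three random points converge to independent fair coins, uniformly in $R<2r_0$. So $F(1)$ and $F(2)$ tend to $\log2$, and $F(3)$ tends to $\frac92\log2-\frac94\log3$. Therefore $N\Delta\to\frac94\log3-\frac72\log2>0.045$, which exceeds $4\log(2)/100$. This proves (ii).

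For (iii), we bound the terms of Equation~\eqref{eq:kernel} by Lemma~\ref{lem:cell}(i). Pairs involving a singleton contribute at most $(R+C)\log(N)/N\le2$. The leftover cluster contributes at most $R/N\le1$, since $\lambda K\le1$. In every other pair $a_i\ge N/(2s)$. Hence $K\le\log5$ in blocks with $x_k=0$, and $K\le\log(1+2r)\le4\log r$ in blocks with $x_k=1$. The latter blocks cover a fraction $|x|s/N\le|x|/(2M)$ of the points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\bar\rho=\min\{1,\rho\}$. For large $C_0$, we have $C\le N/2$ under both criteria. Take a family from Lemma~\ref{lem:family}. Set $\theta=1/(6\log r)$ if $\gamma=1$, and $\theta=1/4$ if $\gamma=2$. The families chosen below satisfy
\begin{equation}\label{eq:conditions}
\theta M\ge1600,\qquad M\Delta\gtrsim\bar\rho\log r.
\end{equation}

Let $|x|\le3\theta M$. If $\gamma=1$, Lemma~\ref{lem:family}(iii) gives $\EMI\le6$. Under either criterion, Markov's inequality shows that the error is at most $12p$ with probability at least $3/4$. Subtracting $E_0$ and dividing by $\Delta$ then estimates $|x|$ to within $d=\max\{12p/\Delta,10\sqrt{\theta M}\}$. Equation~\eqref{eq:conditions} gives $\theta M\Delta\gtrsim\bar\rho$, so $d\le\theta M/4$ if $c$ is small enough. By Lemma~\ref{lem:count}, the worst-case expected number $q$ of bits read in simulating the algorithm satisfies
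\begin{equation}\label{eq:bits}
q\gtrsim\min\Bigl\{M,\frac{\theta(M\Delta)^2}{p^2}\Bigr\}\gtrsim\min\Bigl\{M,\frac{\bar\rho^2(\log r)^\gamma}{p^2}\Bigr\}.
\end{equation}

(a) If $R\ge2r_0$, take $r=\max\{r_0,\lfloor z\rfloor\}$ and $b=\lfloor\min\{N/C,R/r\}\rfloor$. This pair is admissible because $z\le\rho\le R/2$. If $R<2r_0$, take $r=b=2$. In both cases let $M=\lfloor C/(2r)\rfloor$, so that $Ms\le Cb/2\le N/2$. Since $r\le\max\{r_0,\sqrt{2C}\}$, we have $M\asymp C/r$ and $\theta M\ge1600$ for large $C_0$. Since $r\le\max\{r_0,\rho\}$,
\[
M\Delta\gtrsim\frac{Cb}{N}\log r\gtrsim\min\Bigl\{1,\frac\rho r\Bigr\}\log r\gtrsim\bar\rho\log r.
\]
So Equation~\eqref{eq:bits} applies, and each probe reads at most one bit.

Recall that $C\ge z^2/(2p^2)$. If $r\le r_0$, then $z<r_0+1$ and hence $\bar\rho\gtrsim z$. Both terms in the last minimum of Equation~\eqref{eq:bits} are then $\gtrsim z^2/p^2\ge Q_\gamma$. If $r>r_0$, then $r=\lfloor z\rfloor$, $\bar\rho=1$ and $M\gtrsim z/p^2$. Both terms are then $\gtrsim(\log z)^\gamma/p^2\asymp Q_\gamma$.

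(b) Choose the parameters as in (a), except that $r=r_0$ when $R\ge2r_0$. Then $M\asymp C$ and $M\Delta\gtrsim\bar\rho$. By Lemma~\ref{lem:family}(iii), the permitted error is $\mathcal O(p)$ for every $x$. If the algorithm makes fewer than $M/2$ probes on $x=0$, set all unread bits to one. The output stays the same, while the EMI grows by at least $M\Delta/2$. This is impossible for small $c$.

(c) Take $r=r_0$ and $b=\lfloor R/r_0\rfloor$ if $R\ge2r_0$, and $r=b=2$ otherwise. Then $s\asymp R$. Let $M=\lfloor\min\{C/(2r),N/(2s)\}\rfloor$. Since $C\ge C_0$ and $N/R\ge\log N$, the number $M$ is large, and $M\asymp C/\max\{1,\rho\}$. Also $M\Delta\gtrsim MR/N\asymp\bar\rho$, so Equation~\eqref{eq:conditions} holds.

Run the algorithm after permuting the labels of $v_x$ uniformly at random. The simulation reads a bit only when a probe hits one of the $Mr$ block labels. Let $T$ be the number of distinct entries of $B$ that are probed. Given the past, each of the first $\lfloor C/2\rfloor$ of these probes hits a block label with probability at most $2Mr/C$. For every $x$, the expected number of bits read is therefore at most
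\[
\frac{2Mr}{C}\E T+Mr\,P\{T>C/2\}\le\frac{4Mr}{C}\E T.
\]
By Equation~\eqref{eq:bits}, some input has
\[
\E T\gtrsim\frac CM\min\Bigl\{M,\frac{\bar\rho^2}{p^2}\Bigr\}\asymp\min\Bigl\{C,\frac{\min\{\rho,\rho^2\}}{p^2}\Bigr\}.\qedhere
\]
\end{proof}

All three bounds are attained. Part (a) matches Theorem~\ref{thm:upper}, and (b) is matched by reading $A$ and $B$. Part (c) is matched by the best of three options: reading both lists, the first branch of Algorithm~\ref{alg:main}, and $\lceil\rho/p^2\rceil$ FastAMI samples. In the range of Theorem~\ref{thm:lower}, the runtime of Algorithm~\ref{alg:main} is also optimal whenever $p\sqrt{R+C}\ge\min\{1,\rho\}$, since it is then $\mathcal O(Q_\gamma)$.

\section{Examples}

We report no experiments. The following two calculations illustrate the bounds.

\subsection{Sample Counts}

Take $N=10^8$, $R=C=10^6$ and $p=0.01$. The earlier bound $RC/p^2$ equals $10^{16}$. Theorem~\ref{thm:fastami} shows that FastAMI stops after at most $10^8+i_{\min}+1$ samples in expectation. By Theorem~\ref{thm:upper}, a linear-time setup and $60{,}000$ samples guarantee absolute precision $p$ for all cluster sizes.

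\subsection{Premature Stopping}

A bound on $\tau$ does not by itself bound the error. Let both clusterings have $k$ clusters of size $k$ and $\lfloor k^{3/2}\rfloor$ singletons, and let $k\to\infty$ with $i_{\min}$ fixed. With probability tending to one, the first $i_{\min}$ samples of FastAMI are all pairs of singletons. The sample variance is then zero, and for every $p$ the algorithm returns $RC\log(N)/N^2\to0$.

However, the clusters of size $k$ cover almost all points. For two such clusters, $\lambda<1$ and $P\{n^*\ge2\}\to1-1/e$. Hence $\liminf\EMI\ge(1-1/e)\log2>0.4$. The sample sizes in Algorithm~\ref{alg:main} rest on proved variance bounds, so its guarantee covers this input too.

\section{Conclusion}

The EMI can be estimated with $\mathcal O(1/p^2)$ hypergeometric samples in place of $\mathcal O(RC/p^2)$. The optimal number of probes is $\Theta(Q_1)$ for mixed precision and $\Theta(Q_2)$ for absolute precision, and reading $o(R+C)$ entries requires randomization.

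Like the theorem they improve, these results concern the chance baseline and assume that cluster sizes are available. They do not cover the cost of computing the observed mutual information. Our lower bounds leave open the range $\max\{R,C\}>N/\log N$ for mixed precision and $\max\{R,C\}>N/2$ for absolute precision. It would also be useful to know the probe complexity of the variance needed for the standardized mutual information.

\end{document}
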